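\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[total={6.4in,8.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rg}{\mathcal{R}_\gamma}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\cU}{\mathsf{U}}
\newcommand{\eQ}{\varepsilon_Q}
\newcommand{\eb}{\varepsilon_b}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{\bf Jump Learning for Off-Policy Evaluation under Unmeasured Confounding:\\ Identification and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study off-policy evaluation (OPE) with a continuous treatment whose effect is a step function with unknown jumps. Existing OPE methods for this model assume that there is no unmeasured confounding. We replace that assumption by Rosenbaum's sensitivity model for doses, and show that the value of every policy is then point identified, however strong the confounding is. We also find the exact exponent of the minimax rate. If the observed propensity score is known and the outcome regression is $\beta$-smooth in $p$ features, the rate is $n^{-\rho+o(1)}$ with $\rho=\omega/2+(1-\omega)\beta/(2\beta+p)$. Here $\omega\in(0,1)$ is an explicit harmonic measure determined by the jump locations and the strength of confounding. With black-box estimators of the outcome regression and the propensity score, having errors $\eQ$ and $\eb$, the optimal error is $\eQ\eb^{\omega}+\eQ^{1-\omega}n^{-\omega/2}$, up to a factor $n^{o(1)}$. Both rates are attained by a doubly robust estimator that learns the jumps and extrapolates across them.
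\end{abstract}

\section{Introduction}
A rule that assigns doses or prices is usually assessed on historical records before it is put to use. This is the task of off-policy evaluation (OPE). With a continuous treatment, the usual approach smooths over nearby treatments \citep[see e.g.,][]{kallus,colangelo,kim}. Smoothing is poorly suited to responses with jumps, such as demand at a price threshold \citep{denboer}. \citet{djl} modeled the mean outcome as a step function of the treatment whose levels depend on the features. Their deep jump learning (DJL) method estimates the steps, and then applies a doubly robust (DR) estimator for discrete treatments.

This line of work leaves two problems open. \textbf{First, every confounder must be recorded.} Yet physicians and sellers often act on information that never enters the data. The standard remedy is a sensitivity analysis, which yields worst-case $p$-values or bounds in place of a consistent estimate \citep[see e.g.,][]{rosenbaum,gastwirth,bonvini,zsh,zhang26}. \textbf{Second, the best attainable accuracy is unclear.} \citet{djl} ask for lower bounds, and ask how the error of the fitted regression carries over to the value. We solve the first problem under a standard model of hidden confounding, and answer both questions in that model.

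We make three contributions. Conceptually, we show that \textbf{a step response turns Rosenbaum's sensitivity model for doses into a point identified model} (Theorem~\ref{thm:id}). The hidden variable may affect the outcome, and modify the treatment effect, in an arbitrary way. No instrument or proxy is needed. The information comes from the position of the treatment within a step, which discretization discards.

Methodologically, we propose extrapolated jump learning (EJL). It locates the jumps, projects any regression estimator onto a class of ratios of Laplace transforms, and corrects the result with signed weights given in closed form.

Theoretically, \textbf{we determine the minimax exponent and show that EJL attains it} (Theorem~\ref{thm:holder}). The optimal rate is a weighted geometric mean of the parametric rate and the nonparametric regression rate,
\[
\big(n^{-1/2}\big)^{\omega}\,\big(n^{-\beta/(2\beta+p)}\big)^{1-\omega}\,n^{o(1)} ,
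\]
where $\omega$ is given in (\ref{eq:omega}) below. We also show that \textbf{the product remainder $\eQ\eb$ of DR estimation becomes $\eQ\eb^{\omega}$}, and that no estimator improves on this power (Theorems~\ref{thm:upper} and~\ref{thm:agnostic}). The paper is theoretical and reports no experiments.

\section{Preliminaries}
We state the model, and then describe the work on which we build.

\subsection{Problem Formulation}
The data are $n$ independent copies $(X_i,A_i,Y_i)$ of a feature $X\in[0,1]^p$, a treatment $A\in[0,1]$ and an outcome $Y=Y^*(A)$, where $Y^*(a)\in[0,1]$ are the potential outcomes. A policy is a measurable map $d:[0,1]^p\to[0,1]$, and its value is $V(d)=E\,Y^*\{d(X)\}$. We keep the letter $\pi$ for the number. Write $b(a|x)$ for the density of $A$ given $X=x$, and $Q(x,a)=E(Y|X=x,A=a)$. Both are functions of the observed law.

We assume that $\{Y^*(a)\}_a$ is independent of $A$ given $(X,U)$, where $U\in[0,1]$ is \emph{unobserved}. The law of $U$ given $X$ is arbitrary. The following two conditions are in force throughout.

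\medskip\noindent\textbf{Model 1: Step response.} For an unknown finite partition $\D_0$ of $[0,1]$ into intervals $[0,\tau_1),[\tau_1,\tau_2),\dots,[\tau_{K-1},1]$ of positive length, and unknown functions $q_\I$,
\[
E\{Y^*(a)|X=x,U=u\}=\sum_{\I\in\D_0}q_\I(x,u)\,\ind(a\in\I).
\]

\noindent\textbf{Model R: Dose assignment.} For some $\gamma>0$ and an unknown function $h>0$, the density of $A$ given $X=x$ and $U=u$ is
\[
\zeta(x,u)\,h(x,a)\,e^{\gamma au},
\]
where $\zeta$ is the normalizing constant.

\medskip
Model 1 is the piecewise model of \citet{djl} with one feature hidden. Model R is the model of \citet{rosenbaum}; see also equation (2) of \citet{zsh}. The parameter $\gamma$ bounds the strength of confounding. Several hidden variables are allowed if they act on the treatment through one bounded index. For example, Model R holds with $\gamma=M/\sigma^2$ if the dose is a $N(\mu,\sigma^2)$ variable truncated to $[0,1]$, and hidden variables move $\mu$ within a range of length $M$ for each $x$. Rescaling $U$ shows that any upper bound on $\gamma$ can serve as $\gamma$.

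\subsection{Related Work}
Our identification argument is closest to that of \citet{eckles}. They study a regression discontinuity design with a known cutoff, in which the density of the running variable given a latent confounder is known, and they balance the confounder with linear weights. In our setting this density involves an unknown function $h$ that changes with the features, and the cutoffs are unknown. The position of the treatment within a step resembles a negative control exposure \citep{miao}. \citet{ycai} give general conditions for identification beyond unconfoundedness and overlap. To our knowledge, neither the minimax exponent nor the fractional remainder found here has appeared before.

The proofs use several known ideas. It is classical that extrapolating a bounded analytic function raises the error to a fractional power. \citet{demanet} attain that power with polynomials of logarithmic degree, and \citet{hale} use the conformal map between an ellipse and a strip for quadrature. We use DR estimation \citep{dudik} with cross-fitting \citep{dml}. The lower bounds combine mixtures over small cells \citep{robins} with moment matching \citep{lns}. Theorem~\ref{thm:agnostic} is stated in the structure-agnostic framework of \citet{bkw}, in which \citet{jin} proved the product remainder optimal for unconfounded binary treatments. The new point is that, for each $x$, the regression lies in a nonconvex class that can be extrapolated almost without loss, while averages over $x$ cannot. The minimax exponent results from the two effects together.

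\section{Extrapolated Jump Learning}
Section~\ref{sec:toy} shows on an example what discretization loses. Section~\ref{sec:idea} explains how we recover it, and Section~\ref{sec:alg} defines the estimator.

\subsection{Toy Example}\label{sec:toy}
Suppose there are no features and $A$ is uniform. Let $U$ be binary, with $\Pr(U=1|A=a)=\ell(a)=1/(1+e^{-\gamma a})$. Let $Y^*(a)$ be binary, with mean $\{U+\ind(a\ge1/2)\}/2$ given $U$. Models 1 and R hold, and the policy $d\equiv0$ has value $\frac12\int_0^1\ell$.

On the first step we observe $Q(a)=\ell(a)/2$. A method that smooths around the target dose estimates $\ell(0)/2$. A method that discretizes at the true jump estimates the average of $\ell/2$ over $[0,1/2)$. Both are too small. In fact, an unconfounded step model with the same two interval means gives the same law of $(\ind(A\ge1/2),Y)$ and a different value. Hence \textbf{the value is not identified from the discretized data, even when the partition is correct}.

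The full data do reveal it. Since the treatment has no effect within a step, the slope of $Q$ there is due to confounding alone. Continuing $\ell/2$ from $[0,1/2)$ to $[0,1]$ and averaging gives the value. The step structure is essential here. Without it, the same data could come from an unconfounded model with $EY^*(a)=Q(a)$.

\subsection{The Main Idea}\label{sec:idea}
For $\I\in\D_0$ and \emph{every} $a\in[0,1]$, let $r_\I(x,a)=E\{q_\I(X,U)|X=x,A=a\}$. Then
\begin{equation}\label{eq:value}
Q(x,a)=r_\I(x,a)\ \text{ for }a\in\I,\qquad
V(d)=\sum_{\I\in\D_0}E\big[\ind\{d(X)\in\I\}\,r_\I(X,A)\big].
\end{equation}
So $r_\I$ is observed on $\I$ and is needed on $[0,1]$. By Bayes' rule, the law of $U$ given $(X,A)=(x,a)$ is proportional to $e^{\gamma au}G_x(du)$, where $G_x(du)\propto\zeta(x,u)\Pr(U\in du|X=x)$. The function $h$ cancels. Therefore $r_\I(x,\cdot)$ belongs to the class
\[
\Rg=\Big\{\frac ND:\ N(a)=\int e^{\gamma au}G_1(du),\ \ D(a)=\int e^{\gamma au}G(du),\ \ 0\le G_1\le G\Big\},
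\]
where $G$ ranges over the probability measures on $[0,1]$. Members of $\Rg$ are holomorphic in the strip $\Omega=\{z\in\mathbb{C}:|\Im z|<\pi/\gamma\}$. We use this class in two ways.

\medskip\noindent\textbf{Nonlinear extrapolation.} The difference of two members of $\Rg$ has an entire numerator. As a result, if the two are within $\varepsilon$ on an interval, they are within $\varepsilon^{1-o(1)}$ on every compact subset of $\Omega$. Projecting a regression estimator onto $\Rg$ thus extends it to the complex strip at almost no cost.

\medskip\noindent\textbf{Linear extrapolation.} To beat the regression rate we must also average over $x$, which calls for a linear correction. For an interval $\J\subseteq[0,1]$ with endpoints $a_0<a_1$, put
\[
P(z)=\sinh\frac{\gamma(z-a_0)}2\,\sinh\frac{\gamma(z-a_1)}2,\qquad Z=\frac1\pi\int_{a_0}^{a_1}|P|^{-1/2}.
\]
For real $a$, let $t(a)$ be $Z^{-1}$ times the integral of $|P|^{-1/2}$ over the segment between $a$ and $\J$. Thus $t=0$ on $\J$. Define
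\begin{equation}\label{eq:omega}
\Lambda_\J=t(\infty),\qquad \omega_\J=1-\frac{\max\{t(0),t(1)\}}{\Lambda_\J}\in(0,1].
\end{equation}
The number $1-t(a)/\Lambda_\J$ is the harmonic measure of $\J$ in $\Omega\setminus\J$, seen from $a$. Next let
\[
\vartheta(a)=Z^{-1}\int_a^{a_1}|P|^{-1/2}\quad(a\in\J),\qquad
\psi(a)=\begin{cases}-\cosh t(a),&a<a_0,\\ \cos\vartheta(a),&a\in\J,\\ \cosh t(a),&a\ge a_1.\end{cases}
\]
Write $\cT_j$ and $\cU_j$ for the Chebyshev polynomials of the first and second kind. On $\J$, let $\varphi_j=(2/\pi)\,\psi'\sin\{(j+1)\vartheta\}$, and set
\begin{equation}\label{eq:Sk}
S_kf(a)=\sum_{j=0}^k\Big(\int_\J f\varphi_j\Big)\,\cU_j\{\psi(a)\},\qquad a\in[0,1].
\end{equation}
This is a truncated Chebyshev expansion in the coordinate $\psi$. It uses $f$ only on $\J$. Its truncation error is about $e^{-k\Lambda_\J\omega_\J}$ times the size of $f$ in the strip, and it amplifies noise by about $e^{k\Lambda_\J(1-\omega_\J)}$. We apply it to the residual of the projected regression, which is small in the strip by the previous paragraph.

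\subsection{The Complete Algorithm}\label{sec:alg}
The inputs are $\gamma$ and error bounds $\eQ\in[n^{-1/2},1]$ and $\eb\in[0,1]$ for the two nuisance estimators. Set
\[
s=\max\{\eb,\ n^{-1/2}/\eQ\}\in[n^{-1/2},1].
\]
Split the sample into three subsets $\mathbb{L}_1,\mathbb{L}_2,\mathbb{L}_3$ of nearly equal size.

\medskip\noindent\textbf{Step 1: jump detection.} Cut $[0,1]$ into $m=\lceil n^{2/3}\rceil$ equal cells $C_1,\dots,C_m$. With inequalities between vectors read coordinatewise, compute
\[
\widehat M_j(x)=\frac m{|\mathbb{L}_1|}\sum_{i\in\mathbb{L}_1}Y_i\,\ind(A_i\in C_j,\ X_i\le x).
\]
For $1<j<m$, flag $C_j$ if $\sup_x|\widehat M_{j+1}(x)-\widehat M_{j-1}(x)|>n^{-1/12}$. Let $\widehat\D$ be the set of maximal intervals made of unflagged cells.

\medskip\noindent\textbf{Step 2: regression and projection.} Use $\mathbb{L}_2$ to fit estimators $\widehat b$ and $\widehat Q\in[0,1]$ by any method, for instance one neural network on each interval. If $b$ is known, take $\widehat b=b$ and $\eb=0$. For $\J\in\widehat\D$ and a given $x$, minimize
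\[
\int_\J\{N(a)-\widehat Q(x,a)D(a)\}^2\,da
\]
over the pairs $(G_1,G)$ in the definition of $\Rg$ that are supported on $\{0,1/n,\dots,1\}$. This is a convex quadratic program. Take its solution of least Euclidean norm, and let $\widehat r_\J(x,\cdot)=N/D$.

\medskip\noindent\textbf{Step 3: correction and cross-fitting.} For each $\J\in\widehat\D$, let $k=\lfloor\log(1/s)/\Lambda_\J\rfloor$ and
\[
w_\J(x,a)=\ind(a\in\J)\sum_{j=0}^k\varphi_j(a)\int_0^1\cU_j\{\psi(a')\}\,\widehat b(a'|x)\,da' .
\]
Compute
\begin{equation}\label{eq:est}
\frac1{|\mathbb{L}_3|}\sum_{i\in\mathbb{L}_3}\sum_{\J\in\widehat\D}\ind\{d(X_i)\in\J\}
\bigg[\widehat r_\J(X_i,A_i)+\frac{w_\J(X_i,A_i)}{\widehat b(A_i|X_i)}\{Y_i-\widehat r_\J(X_i,A_i)\}\bigg]
\end{equation}
and clip it to $[0,1]$. The EJL estimator $\widehat V(d)$ is the average of the results over the three cyclic rotations of the subsets.

\section{Theory}
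All proofs are in the appendix. We begin with identification, which needs no further conditions.

\begin{theorem}\label{thm:id}
Suppose two distributions satisfy Models 1 and R, possibly with different partitions and different values of $\gamma$. If they give the same law of $(X,A,Y)$, then they give the same value to every policy.
\end{theorem}

For estimation, fix a constant $L\ge16$ and assume the following.

\medskip
\noindent(A1) $1/L\le b(a|x)\le L$ and $|b(a|x)-b(a'|x)|\le L|a-a'|$.

\noindent(A2) For each change point $\tau$ of $\D_0$ there is an $x_0$ such that
\[
\big|E\big[\ind(X\le x_0)\,b(\tau|X)\{Q(X,\tau)-Q(X,\tau-)\}\big]\big|\ge1/L .
\]
(A3) For each change point $\tau$ of $\D_0$ and each $\epsilon>0$, $\Pr\{|d(X)-\tau|\le\epsilon\}\le L\epsilon$.

\medskip
Condition (A3) is the condition on the policy in \citet{djl}. Condition (A2) says that the jumps are visible in the data. For a given distribution, it holds with some $L$ exactly when $Q(X,\cdot)$ jumps at each $\tau$ with positive probability. This is automatic if the causal jump is not almost surely zero and, for each $x$, has the same sign for all $u$. An example is demand that can only fall at a price threshold.

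The exponent that governs all our rates is
\[
\omega=\min\big\{\omega_\I:\ \I\in\D_0,\ \Pr\{d(X)\in\I\}>0\big\}.
\]
It is positive for every $\gamma$, is less than one when $|\D_0|\ge2$, and tends to one as $\gamma\to0$.

\subsection{Properties with Black-Box Nuisance Estimators}
We require only mean squared error bounds.

\medskip\noindent(A4) $1/L\le\widehat b\le L$. Given $\mathbb{L}_1$, on the event of Lemma~\ref{lem:scan} that Step 1 succeeds, for each $\J\in\widehat\D$ and an independent feature $X$,
\[
E\int_\J\{\widehat Q(X,a)-Q(X,a)\}^2da\le\eQ^2,\qquad E\int_0^1\{\widehat b(a|X)-b(a|X)\}^2da\le\eb^2 .
\]

\begin{theorem}\label{thm:upper}
Suppose (A1)--(A4) hold. For every $\eta>0$ there is a constant $C$, depending only on $\eta,\gamma,L,p$ and $\D_0$, such that
\[
E|\widehat V(d)-V(d)|\le Cn^{\eta}\big(\eQ\eb^{\omega}+\eQ^{1-\omega}n^{-\omega/2}\big).
\]
\end{theorem}

For the lower bounds, fix $\gamma>0$, a partition $\D_0$ with at least two intervals, a law of $X$ with a bounded density, and a policy satisfying (A3). Let $\mathcal{P}$ be the set of distributions with these ingredients that satisfy (A1) and (A2). Constants in Theorems~\ref{thm:agnostic} and~\ref{thm:holder} may depend on these fixed objects.

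\begin{theorem}\label{thm:agnostic}
There are a step function $Q_0$ and a constant $c>0$ with the following property. Let $\mathcal{P}(\eQ,\eb)$ consist of the members of $\mathcal{P}$ with $\sup|Q-Q_0|\le\eQ$ and $\sup|b-1|\le\eb$. For all $n\ge2$, $\eQ\in[n^{-1/2},1]$ and $\eb\in[0,1]$,
\[
\inf_{\widetilde V}\sup_{\mathcal{P}(\eQ,\eb)}E|\widetilde V-V(d)|\ge\frac c{\log n}\big(\eQ\eb^{\omega}+\eQ^{1-\omega}n^{-\omega/2}\big),
\]
where the infimum is over all estimators.
\end{theorem}

Three remarks are in order. First, the pair $\widehat Q=Q_0$, $\widehat b=1$ satisfies (A4) on $\mathcal{P}(\eQ,\eb)$, so the two theorems match up to $n^{o(1)}$. Second, setting $\omega=1$ gives the familiar DR bound $\eQ\eb+n^{-1/2}$. Confounding breaks its symmetry: the outcome error keeps its full power, while the propensity error keeps only the power $\omega$. Third, estimating $b$ costs nothing when $\eQ\eb\le n^{-1/2}$, which is the same threshold as without confounding.

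\subsection{Properties under H\"older Smoothness}
We now take $b$ as known and $Q$ as smooth in the features, as in the theory of \citet{djl}. For $\beta>0$, let $\beta_0$ be the largest integer below $\beta$. Let $\Phi(\beta,L)$ be the class of functions whose partial derivatives up to order $\beta_0$ are bounded by $L$, with those of order $\beta_0$ being $(\beta-\beta_0)$-H\"older with constant $L$. Let $\mathcal{P}_\beta$ consist of the members of $\mathcal{P}$ with $Q(\cdot,a)\in\Phi(\beta,L)$ for every $a$. Put $\mathcal{P}_0=\mathcal{P}$.

\begin{theorem}\label{thm:holder}
Let $\beta\ge0$ and
\[
\rho=\frac\omega2+(1-\omega)\frac\beta{2\beta+p}.
\]
For every $\eta>0$ there are $c,C>0$ such that, for all large $n$,
\[
\frac{c\,n^{-\rho}}{\log^2n}\le\inf_{\widetilde V}\sup_{\mathcal{P}_\beta}E|\widetilde V-V(d)|\le C\,n^{-\rho+\eta},
\]
where the estimators may use $b$. EJL attains the upper bound without knowing $\D_0$ or the law of $X$. The lower bound holds even if these are known, $b\equiv1$ and $U$ is binary.
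\end{theorem}

Since $\rho\ge\omega/2$, the value can be estimated at a polynomial rate in any dimension, with no smoothness in the features. Since $\rho>\beta/(2\beta+p)$, it can be estimated faster than the regression itself, for every $\gamma$. Since $\rho<1/2$, no amount of smoothness restores the parametric rate. For example, two intervals of equal length and $e^\gamma=2$ give $\omega\approx0.54$. Then $\rho\approx0.27$ for $\beta=0$, and $\rho\approx0.42$ for $\beta=p$.

\subsection{Comparison with Deep Jump Learning}
DJL finds the steps and then forgets where each treatment lies within its step. Section~\ref{sec:toy} shows that, under confounding, this removes all the information on which Theorem~\ref{thm:holder} rests. The two methods also need different conditions on the jumps. Without confounding, a jump that is hard to see is small. With confounding, a large causal jump can leave almost no trace in $Q$ near the change point. For this reason (A2) cannot be dropped.

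\begin{proposition}\label{prop:hidden}
Let $d(X)$ be uniform on $[0,1]$. Consider the distributions with $b\equiv1$, one unknown change point in $[1/2,3/4]$, and $Q$ free of $x$, but do not impose (A2). For every $\gamma>0$ and $\alpha>0$, the minimax risk over this class is at least $n^{-\alpha}$ for all large $n$.
\end{proposition}

\section{Discussion}
When the response is a step function, variation of the treatment within the steps can replace the assumption of no unmeasured confounders, at a cost measured by the single number $\omega$.

The conclusions depend on the flatness of the steps and on the log-linear form of Model R. Our arguments do not cover the weaker model that only bounds odds ratios. Small violations have a limited effect. Suppose that the two identities in (\ref{eq:value}) hold only up to a uniform error $\varepsilon_0\le\eQ$, for some $r_\I(x,\cdot)\in\Rg$. Once the intervals are located, this adds at most $C\varepsilon_0(1+\sup|w_\J|)$ to the bias in (\ref{eq:bias}). Theorem~\ref{thm:upper} then holds with $\max(n^{-1/2},\varepsilon_0)$ in place of $n^{-1/2}$, both in $s$ and in the bound.

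Some questions remain. We have not determined the $n^{o(1)}$ factors, and EJL takes $\gamma,\eQ,\eb$ as inputs. Also, Theorem~\ref{thm:holder} imposes smoothness on the observed regression. Faster rates may be possible if the law of the hidden variable is itself smooth in $x$.

\appendix
\section{Technical Proof}
The letters $c,C$ denote positive constants that do not depend on $n,k,\eQ,\eb$ and may change between occurrences. We write $\|\cdot\|_\J$ for the norm of $L^2(\J)$. Every interval $\J$ below has length at least a fixed positive number, and constants are uniform over such intervals. By dominated convergence, $\Lambda_\J$ and $\omega_\J$ are continuous in the endpoints of $\J$. They are therefore bounded above and away from zero.

Let $E_t=\{\cosh(t'+i\vartheta):0\le t'<t,\ \vartheta\in\mathbb{R}\}$ be the Bernstein ellipse. Let $F$ be holomorphic on $E_t$ with $|F|\le M$. Its coefficients $c_j$ in the basis $\cT_0/2,\cT_1,\cT_2,\dots$ satisfy $|c_j|\le2Me^{-jt}$ \citep[Theorem 8.1]{atap}. Its coefficients in the basis $\cU_j$ are $\lambda_j=(c_j-c_{j+2})/2$. Hence
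\begin{equation}\label{eq:cheb}
F=\sum_{j\ge0}\lambda_j\cU_j\ \text{ on }E_t,\qquad
\lambda_j=\frac2\pi\int_{-1}^1F(y)\cU_j(y)\sqrt{1-y^2}\,dy,\qquad|\lambda_j|\le2Me^{-jt}.
\end{equation}
We also use the bound $|\cU_j|\le(j+1)e^{jt}$ on the closure of $E_t$.

The upper bounds rest on Lemmas~\ref{lem:map}--\ref{lem:scan}, and the lower bounds on Lemma~\ref{lem:hard}.

\begin{lemma}\label{lem:map}
The function $\psi$ extends to a conformal map of $\Omega$ onto $E_{\Lambda_\J}$ that is continuous on the closed strip. On $\J$ we have $0\le\psi'\le C$. For each small $\eta>0$ there is a compact set $K_\eta\subset\Omega$, containing $[0,1]$ and not depending on $\J$, such that every $f$ holomorphic in $\Omega$ satisfies
\[
\sup_{[0,1]}|f-S_kf|\le C(k+1)\,e^{-k(\Lambda_\J\omega_\J-\eta)}\sup_{K_\eta}|f| .
\]
\end{lemma}

\begin{lemma}\label{lem:stab}
(i) Each $r\in\Rg$ is holomorphic in $\Omega$, and $|r(z)|\le1/\cos(\gamma\Im z/2)$.
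(ii) For each compact $K\subset\Omega$ and $\eta\in(0,1)$ there is a constant $C$ such that $\sup_K|r-\tilde r|\le C\|r-\tilde r\|_\J^{1-\eta}$ for all $r,\tilde r\in\Rg$.
\end{lemma}

\begin{lemma}\label{lem:scan}
Under (A1) and (A2), the following event has probability at least $1-C/n$. The set $\widehat\D$ consists of one interval $\J\subseteq\I$ for each $\I\in\D_0$, and the endpoints of $\J$ are within $2/m$ of those of $\I$.
\end{lemma}

\begin{lemma}\label{lem:hard}
Let $|\D_0|\ge2$ and $\I\in\D_0$. Let $\psi,\Lambda,\omega_\I$ be those of $\I$, and put
\[
f(z)=e^{-k\Lambda}\,\cT_k\{\psi(z)\}/\cosh(\gamma z/4).
\]
There is a $k_0$ such that the following hold for all even $k\ge k_0$.

\noindent(i) On $\I$, $|f|\le e^{-k\Lambda}$ and $|f'|\le Ck^2e^{-k\Lambda}$. Moreover $\int_0^1f\ge c\,e^{-k\Lambda\omega_\I}/k$.

\noindent(ii) There is a random pair $(\kappa,\theta)\in\{-1,0,1\}\times\mathbb{R}$ such that $\Pr(\kappa=0)\ge1/2$ and
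\[
E[\kappa\tanh\{\gamma(a-\theta)/2\}]=f(a)/6\quad\text{for all real }a.
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:map}}
Write $\Lambda=\Lambda_\J$. The substitution $\xi=e^{\gamma z}$ maps the upper half of $\Omega$ onto the upper half-plane. It turns $P(z)^{-1/2}dz$ into a positive multiple of $\{\xi(\xi-e^{\gamma a_0})(\xi-e^{\gamma a_1})\}^{-1/2}d\xi$. By the Schwarz--Christoffel formula,
\[
\Theta(z)=Z^{-1}\int_{a_1}^zP^{-1/2}
\]
maps the upper half of $\Omega$ conformally onto the rectangle $(0,\Lambda)+i(0,\pi)$, and is continuous up to the boundary. It sends $a_1,+\infty,-\infty,a_0$ to $0,\Lambda,\Lambda+i\pi,i\pi$. The function $\cosh$ maps this rectangle onto the upper half of $E_\Lambda$, and $\cosh\Theta=\psi$ on the real line. Schwarz reflection gives the first claim.

On $\J$, $|P(a)|$ is within constant factors of $(a-a_0)(a_1-a)$. So $c\le Z\le C$ and $\sin\vartheta\le\min(\vartheta,\pi-\vartheta)\le C|P|^{1/2}$. It follows that $0\le\psi'=\sin\vartheta/(Z|P|^{1/2})\le C$.

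On the upper edge of $\Omega$ we have $\Re\Theta=\Lambda$. Integrate $|\Theta'|=Z^{-1}|P|^{-1/2}$ vertically from $z$ to this edge, and use $|\sinh(v+iy)|^2=\sinh^2v+\sin^2y$. This shows that $\Lambda-\Re\Theta(z)\to0$ as $\Im z\uparrow\pi/\gamma$ or $|\Re z|\to\infty$, uniformly in $\J$. Hence all the sets $\psi^{-1}(E_{\Lambda-\eta})$ lie in one compact set $K_\eta\subset\Omega$, which we enlarge to contain $[0,1]$.

Apply (\ref{eq:cheb}) to $f\circ\psi^{-1}$ with $t=\Lambda-\eta$. The change of variable $y=\psi(a)$ gives $\lambda_j=\int_\J f\varphi_j$. By (\ref{eq:omega}),
\begin{equation}\label{eq:Uj}
\sup_{[0,1]}|\cU_j\circ\psi|\le(j+1)e^{j\Lambda(1-\omega_\J)}.
\end{equation}
So $\sup_{[0,1]}|f-S_kf|\le2\sup_{K_\eta}|f|\sum_{j>k}(j+1)e^{-j(\Lambda\omega_\J-\eta)}$. For $\eta\le\Lambda\omega_\J/2$, this gives the last claim.

\subsection{Proof of Lemma \ref{lem:stab}}
Let $r=N/D$ and $z=v+iy\in\Omega$. Then $|N(z)|\le D(v)$, and
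\begin{equation}\label{eq:den}
|D(z)|\ge\Re\{e^{-i\gamma y/2}D(z)\}=\int e^{\gamma vu}\cos\{\gamma y(u-\tfrac12)\}\,G(du)\ge\cos(\gamma y/2)\,D(v)>0 .
\end{equation}
This proves (i).

For (ii), let $\tilde r=\widetilde N/\widetilde D$, $\epsilon=\|r-\tilde r\|_\J$ and $F=N\widetilde D-\widetilde ND$. The function $F$ is entire, $|F(z)|\le2e^{2\gamma|z|}$, and $\|F\|_\J\le e^{2\gamma}\epsilon$. Let $\chi$ be the increasing affine map that sends the endpoints of $\J$ to $\pm1$, and expand $F=\sum_j\lambda_j\cU_j\circ\chi$. The integral in (\ref{eq:cheb}) gives $|\lambda_j|\le C\epsilon$. The last bound in (\ref{eq:cheb}) gives $|\lambda_j|\le C_te^{-jt}$ for \emph{every} $t>0$. Taking a weighted geometric mean,
\[
|\lambda_j|\le C_t\,\epsilon^{1-\eta}e^{-j\eta t}.
\]
Choose $t_0$ such that $\chi(K)\subset E_{t_0}$, and let $t=2t_0/\eta$. Then $\sup_K|F|\le C\epsilon^{1-\eta}\sum_j(j+1)e^{-jt_0}$. Finally, $r-\tilde r=F/(D\widetilde D)$, and $|D\widetilde D|\ge c$ on $K$ by (\ref{eq:den}).

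\subsection{Proof of Lemma \ref{lem:scan}}
The mean of $\widehat M_j(x)$ is the average over $C_j$ of the function
\[
g_x(a)=E\{\ind(X\le x)\,b(a|X)Q(X,a)\}.
\]
The derivative of $r_\I(x,\cdot)$ is $\gamma$ times a covariance of two variables in $[0,1]$. So by (A1), $g_x$ is Lipschitz with constant $L(1+\gamma)$ on each $\I\in\D_0$. By (A2), at each change point some $g_x$ jumps by at least $1/L$.

The indicators $\ind(X\le x)$ can be covered by $O(n^p)$ brackets of $L^1$ size $O(1/n)$, built from the marginal quantiles of $X$. For each end of a bracket, the summands of $\widehat M_j$ are bounded by $m$ and have variance at most $Lm$. Since $b\le L$, the means at the two ends differ by $O(1/n)$. Bernstein's inequality and a union bound now give, with probability at least $1-C/n$,
\[
\max_j\sup_x|\widehat M_j(x)-E\widehat M_j(x)|\le C\sqrt{m\log n/n}=o(n^{-1/12}).
\]
Suppose this holds and $n$ is large. A cell that contains a change point is then flagged. A cell is not flagged if neither it nor its two neighbors contain one. So the flagged cells form one block of at most three adjacent cells around each change point. The lemma follows.

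\subsection{Proof of Lemma \ref{lem:hard}}
\textit{Part 1.} On $[-1,1]$ we have $|\cT_k|\le1$ and $|\cT_k'|\le k^2$. Together with $\psi'\le C$, this gives the bounds on $\I$. Outside $\I$, $\cT_k\{\psi(a)\}=\cosh\{kt(a)\}>0$, because $k$ is even. At one endpoint of $[0,1]$ we have $t=\Lambda(1-\omega_\I)>0$, and $t$ is Lipschitz near that endpoint. So $kt(a)\ge k\Lambda(1-\omega_\I)-1$ on a subinterval of $[0,1]$ of length $c/k$. Therefore $\int_0^1f\ge ce^{-k\Lambda\omega_\I}/k-e^{-k\Lambda}$. As $\omega_\I<1$, this proves (i).

\smallskip\noindent\textit{Part 2.} On the closed strip, $|\cT_k\circ\psi|\le e^{k\Lambda}$ and $|\cosh(\gamma z/4)|\ge\cosh(\gamma\Re z/4)/\sqrt2$. Thus $|f(z)|\le\sqrt2/\cosh(\gamma\Re z/4)$. For real $a$, the only pole of $(\gamma/2)\coth\{\gamma(z-a)/2\}$ in the closed strip is at $z=a$, with residue one. At $z=\theta\pm i\pi/\gamma$ this kernel equals $(\gamma/2)\tanh\{\gamma(\theta-a)/2\}$. By the residue theorem and the symmetry $f(\bar z)=\overline{f(z)}$,
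\[
f(a)=\int_{\mathbb{R}}\tanh\{\gamma(a-\theta)/2\}\,\nu(\theta)\,d\theta,\qquad
\nu(\theta)=\frac\gamma{2\pi}\Im f(\theta+i\pi/\gamma).
\]
The bound on $f$ gives $\int|\nu|\le2\sqrt2<3$. With probability $\int|\nu|/6$, draw $\theta$ with density proportional to $|\nu|$ and let $\kappa$ be the sign of $\nu(\theta)$. Otherwise let $\kappa=\theta=0$. This proves (ii).

\subsection{Proof of Theorem \ref{thm:id}}
Take an interval $\I$ from the first partition and an interval $\widetilde\I$ from the second, with $\I\cap\widetilde\I\ne\emptyset$. The intersection has positive length, and $b>0$. By (\ref{eq:value}), for almost every $x$ the functions $r_\I(x,\cdot)$ and $\tilde r_{\widetilde\I}(x,\cdot)$ agree almost everywhere on the intersection. Both are real analytic by Lemma~\ref{lem:stab}(i), so they agree on $[0,1]$. Hence
\[
E\big[\ind\{d(X)\in\I\cap\widetilde\I\}\,r_\I(X,A)\big]=E\big[\ind\{d(X)\in\I\cap\widetilde\I\}\,\tilde r_{\widetilde\I}(X,A)\big].
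\]
Summing over all such pairs and using (\ref{eq:value}) shows that the two values are equal.

\subsection{Proof of Theorem \ref{thm:upper}}
It suffices to bound the risk of one rotation by $Cn^{C\eta}\eQ s^\omega$ for all small $\eta$, where the constant in the exponent does not depend on $\eta$. Note that $n^{-1/2}\le\eQ s\le\eQ s^\omega$. Because of clipping, the failure event in Lemma~\ref{lem:scan} contributes $O(1/n)$. We condition on $\mathbb{L}_1$ and assume that Step 1 succeeds. By (A3), the features for which $d(X)$ falls in a flagged cell contribute $O(1/m)$ to (\ref{eq:value}). Both terms are negligible. Now fix $\J\subseteq\I$ with $\Pr\{d(X)\in\I\}>0$; the other intervals contribute nothing. Write $\Lambda=\Lambda_\J$.

\smallskip\noindent\textit{Part 1: the projection.} Fix $x$ and omit it from the notation. Move the measures that define $r_\I$ to the nearest points of $\{0,1/n,\dots,1\}$. This changes $N$ and $D$ by $O(1/n)$ on $[0,1]$. Since $1\le D\le e^\gamma$ there, the solution $(\widehat N,\widehat D)$ in Step 2 satisfies
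\[
\|\widehat r_\J-\widehat Q\|_\J\le\|\widehat N-\widehat Q\widehat D\|_\J\le e^\gamma\|Q-\widehat Q\|_\J+C/n .
\]
Let $f=r_\I-\widehat r_\J$ and $\epsilon(x)=\|f(x,\cdot)\|_\J$. By (A4) and Lemma~\ref{lem:stab}(ii),
\begin{equation}\label{eq:pilot}
E\,\epsilon(X)^2\le C\eQ^2,\qquad\sup_{K_\eta}|f(x,\cdot)|\le C\epsilon(x)^{1-\eta}.
\end{equation}

\noindent\textit{Part 2: bias and variance.} Since $|\varphi_j|\le C$, (\ref{eq:Uj}) gives
\[
\bar w:=\sup|w_\J|\le C(k+1)^2e^{k\Lambda(1-\omega_\J)}.
\]
By (\ref{eq:Sk}), $\int_\J w_\J f=\int_0^1(S_kf)\,\widehat b$. Given $\mathbb{L}_2$ and $X_i=x$, the square bracket in (\ref{eq:est}) has mean $\int_0^1\widehat r_\J b+\int_\J w_\J fb/\widehat b$. Its target in (\ref{eq:value}) is $\int_0^1r_\I b$. The difference equals
\begin{equation}\label{eq:bias}
-\int_0^1f\,(b-\widehat b)-\int_0^1(f-S_kf)\,\widehat b+\int_\J w_\J f\,\frac{b-\widehat b}{\widehat b}.
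\end{equation}
Take absolute values, and then expectations over $X$ and $\mathbb{L}_2$. By (\ref{eq:pilot}), Lemma~\ref{lem:map}, and the inequalities of Cauchy--Schwarz and Jensen, the three terms are at most
\[
C\eQ^{1-\eta}\eb,\qquad C\eQ^{1-\eta}(k+1)e^{-k(\Lambda\omega_\J-\eta)},\qquad C(k+1)^2e^{k\Lambda(1-\omega_\J)}\eQ\eb .
\]
The square bracket is bounded by $1+L\bar w$. So the average over $\mathbb{L}_3$ has conditional standard deviation at most $C(k+1)^2e^{k\Lambda(1-\omega_\J)}n^{-1/2}$.

\smallskip\noindent\textit{Part 3: the rate.} The choice of $k$ gives $k\le C\log n$ and $s\le e^{-k\Lambda}\le Cs$. We also have $\eb\le s\le s^{\omega_\J}$, $\eQ\eb+n^{-1/2}\le2\eQ s$ and $\eQ^{-\eta}e^{k\eta}\le n^{C\eta}$. Hence each of the four bounds in Part 2 is at most $Cn^{C\eta}\eQ s^{\omega_\J}$. By Lemma~\ref{lem:scan} and continuity, $\omega_\J\ge\omega-\eta$ for large $n$. Since $s\ge n^{-1/2}$, it follows that $s^{\omega_\J}\le n^{\eta}s^\omega$. Summing over the intervals completes the proof.

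\subsection{Proof of the Upper Bound in Theorem \ref{thm:holder}}
We take $\widehat b=b$ and $\eb=0$ in Theorem~\ref{thm:upper}. For $\beta=0$, take $\widehat Q\equiv1/2$ and $\eQ=1$. For $\beta>0$, it is enough to construct $\widehat Q$ satisfying (A4) with $\eQ=n^{-\beta/(2\beta+p)}\log^5n$.

Let $\J\subseteq\I$ and $k_1=\lceil\log^2n\rceil$. By Lemmas~\ref{lem:map} and~\ref{lem:stab}(i), uniformly over $x$ and $a\in\J$,
\[
Q(x,a)=\sum_{j\le k_1}\lambda_j(x)\,\cU_j\{\psi(a)\}+o(1/n),\qquad\lambda_j(x)=\int_\J Q(x,a)\varphi_j(a)\,da .
\]
Each $\lambda_j$ lies in $\Phi(\beta,C)$, because $|\varphi_j|\le C$. Cut $[0,1]^p$ into $H^p$ equal cubes, where $H=\lceil n^{1/(2\beta+p)}\rceil$. Taylor polynomials of degree $\beta_0$ on the cubes approximate $\lambda_j$ within $CH^{-\beta}$. Consider the linear space spanned by the products of such piecewise polynomials with $\ind(a\in\J)\,\cU_j\{\psi(a)\}$, $j\le k_1$. Its dimension is at most $CH^p\log^2n$. Since $|\cU_j\circ\psi|\le j+1$ on $\J$, it approximates $Q(x,a)\ind(a\in\J)$ uniformly within $CH^{-\beta}\log^4n$.

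Regress $Y\ind(A\in\J)$ on this space by least squares, and clip the fit to $[0,1]$. Theorem 11.3 of \citet{gkkw} applies to any design law. For a bounded response, it bounds the expected squared $L^2$ error of the truncated fit by $C(\log n)/n$ times the dimension, plus eight times the squared approximation error. This is at most $Cn^{-2\beta/(2\beta+p)}\log^8n$. As $b\ge1/L$, (A4) follows for large $n$.

\subsection{Proof of the Lower Bounds in Theorems \ref{thm:agnostic} and \ref{thm:holder}}
We use the method of two priors \citep[Section 2.7.4]{tsybakov}. Suppose two priors on a class give laws of the sample at total variation distance $\mathrm{TV}\le1/2$. Suppose the two prior means of $V(d)$ differ by $\Delta$, and both prior variances are at most $\Delta^2/200$. Then the minimax risk is at least $\Delta/24$. Indeed, comparing an estimator with the midpoint of the means gives a test whose two error probabilities sum to at least $1/2$. By Chebyshev's inequality, under each prior $V(d)$ is within $\Delta/4$ of its mean with probability at least $0.92$. So under one of the priors, the estimator errs by at least $\Delta/4$ with probability at least $0.17$.

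Let $\I$ attain the minimum that defines $\omega$, and use the notation of Lemma~\ref{lem:hard}. Let $Q_0$ take the values $1/2$ and $1/4$ alternately on the intervals of $\D_0$, with $Q_0=1/2$ on $\I$. Let $P_0$ be the unconfounded distribution with $b\equiv1$ and binary outcomes of mean $Q_0$, and let $V_0$ be its value.

\smallskip\noindent\textit{Part 1: a family of distributions.} Cut $[0,1]^p$ into $H^p$ equal cubes $v$, with probabilities $p_v\le CH^{-p}$. Fix a nonzero smooth function $B_0$ with values in $[0,1]$ and compact support in $(0,1)^p$. Let $B(x)=B_0(Hx\bmod1)$, and let $0<\delta\le1/4$. Give each cube a parameter $(\sigma_v,\theta_v)\in[-1,1]\times\mathbb{R}$. For $x\in v$, let $A$ be uniform and let $U$ be binary, with
\[
\Pr(U=1|X=x,A=a)=\frac{e^{\gamma(a-\theta_v)}}{1+e^{\gamma(a-\theta_v)}},\qquad
q_\I(x,u)=\frac12+\frac\delta2\sigma_vB(x)(2u-1).
\]
On the other intervals the mean outcome is $Q_0$. Potential outcomes are binary, and are obtained by comparing their conditional mean with one independent uniform variable. Model R holds by Bayes' rule. For $x\in v$,
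\[
r_\I(x,a)=\frac12+\frac\delta2\sigma_vB(x)\tanh\{\gamma(a-\theta_v)/2\}.
\]
Each jump of $Q$ has a fixed sign and size at least $1/8$, so the distribution lies in $\mathcal{P}$. If $\beta>0$ and $\delta\le c_0H^{-\beta}$ for a small constant $c_0$, it lies in $\mathcal{P}_\beta$, because $B$ vanishes near the faces of the cubes. Its value is
\begin{equation}\label{eq:val}
V(d)=V_0+\frac\delta2\sum_v\mu_v\sigma_v\int_0^1\tanh\{\gamma(a-\theta_v)/2\}\,da ,
\end{equation}
where $\mu_v=E[\ind\{X\in v,\ d(X)\in\I\}B(X)]\le p_v$. As $H\to\infty$, the periodic function $B$ converges weakly to $\int B_0$. Hence $\sum_v\mu_v\to\Pr\{d(X)\in\I\}\int B_0>0$.

\smallskip\noindent\textit{Part 2: two priors.} For each integer $M\ge1$ there is a random variable $W\in[-1,1]$ with $EW\ge1/M$ and $EW^j=0$ for all odd $j$ with $3\le j\le M$. To see this, recall Bernstein's inequality: a polynomial of degree at most $M$ whose derivative at zero is one has supremum norm at least $1/M$ on $[-1,1]$. So the function $y$ is at distance at least $1/M$ from the span of these powers $y^j$. By the Hahn--Banach theorem, some signed measure of total variation one annihilates the powers and gives $y$ an integral of at least $1/M$. To obtain $W$, draw $y$ from the variation measure and multiply it by the sign of the measure at $y$.

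Let $W$ be independent of the pair $(\kappa,\theta)$ of Lemma~\ref{lem:hard}. Under the prior $\Pi_\pm$, the parameters $(\sigma_v,\theta_v)$ are independent copies of $(\pm\kappa W,\theta)$. By (\ref{eq:val}) and Lemma~\ref{lem:hard}, for large $H$ the gap between the means and the two variances satisfy
\begin{equation}\label{eq:gap}
\Delta=\frac\delta6\,EW\sum_v\mu_v\int_0^1f\ \ge\ \frac{c\,\delta\,e^{-k\Lambda\omega}}{Mk},\qquad
\mathrm{Var}_\pm V(d)\le C\delta^2H^{-p}.
\end{equation}

\noindent\textit{Part 3: the distance between the mixtures.} Given $X_1,\dots,X_n$, both mixtures are products over the cubes. Let $\xi_i=(2Y_i-1)\ind(A_i\in\I)$. The likelihood ratio of cube $v$ with respect to $P_0$ is
\[
\mathcal{L}_{v,\pm}=E_{\kappa,\theta,W}\prod_{i:X_i\in v}\big[1\pm\delta\kappa WB(X_i)\,\xi_i\tanh\{\gamma(A_i-\theta)/2\}\big]\ \ge\ \Pr(\kappa=0)\ge\tfrac12 .
\]
So the squared Hellinger distance in cube $v$ is at most the conditional mean of $(\mathcal{L}_{v,+}-\mathcal{L}_{v,-})^2$ under $P_0$. Expand the product over subsets of the observations. Under $P_0$, the $\xi_i$ are independent and centered given the features and treatments. Terms for different subsets are therefore orthogonal. In $\mathcal{L}_{v,+}-\mathcal{L}_{v,-}$, the term for a subset of size $j$ behaves as follows.
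\begin{itemize}
\item For $j=1$, it equals $\delta\,(EW)B(X_i)\xi_if(A_i)/3$, whose absolute value is at most $\delta e^{-k\Lambda}$.
\item For $2\le j\le M$, it vanishes, by symmetry if $j$ is even and by the choice of $W$ if $j$ is odd.
\item For $j>M$, its absolute value is at most $2\delta^j$.
\end{itemize}
The expected number of subsets of size $j$ in cube $v$ is at most $(np_v)^j/j!$. The squared Hellinger distance is subadditive over products, and bounds the squared total variation distance. Averaging over the features gives
\begin{equation}\label{eq:tv}
\mathrm{TV}^2\le n\delta^2e^{-2k\Lambda}+4\sum_v\sum_{j>M}\frac{(n\delta^2p_v)^j}{j!}.
\end{equation}
In Parts 4 and 5, $k$ is the least even integer $k\ge k_0$ with $e^{k\Lambda}\ge4\sqrt n\,\delta$. The first term in (\ref{eq:tv}) is then at most $1/16$.

\smallskip\noindent\textit{Part 4: Theorem \ref{thm:holder} with $\beta>0$.} Take $H=\lceil n^{1/(2\beta+p)}\rceil$, $\delta=c_0H^{-\beta}$ and $M=\lceil\log n\rceil$. Choose $c_0$ so small that $n\delta^2p_v\le1$ for all $v$. The second term in (\ref{eq:tv}) is at most $CH^p/M!$, which tends to zero. By (\ref{eq:gap}),
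\[
\Delta\ge c\,\delta(\sqrt n\,\delta)^{-\omega}/\log^2n\ge c\,n^{-\rho}/\log^2n .
\]
The variances are $O(1/n)$. This is $o(\Delta^2)$, since $\rho<1/2$. The lower bound follows.

\smallskip\noindent\textit{Part 5: the term $\eQ^{1-\omega}n^{-\omega/2}$ in Theorem \ref{thm:agnostic}.} Take $\delta=\eQ/4$ and $M=1$. The distributions of Part 1 lie in $\mathcal{P}(\eQ,0)$. Let $H\to\infty$ with $n$ fixed. The variances and the second term in (\ref{eq:tv}) tend to zero, while $\Delta\ge c\,\eQ(\sqrt n\,\eQ)^{-\omega}/\log n$. This gives the required bound. With $\eQ=1$, it also proves the lower bound of Theorem~\ref{thm:holder} for $\beta=0$.

\smallskip\noindent\textit{Part 6: the term $\eQ\eb^\omega$ in Theorem \ref{thm:agnostic}.} By Part 5, we may assume $\eb\ge n^{-1/2}$. Define a function $g$ on $[0,1]$ as follows. Set $g=f/6$ on $\I$, and extend it continuously by constants. Then subtract a multiple of a fixed tent function supported outside $\I$, so that $\int_0^1g=0$. By Lemma~\ref{lem:hard}(i), $|g|\le C_1e^{-k\Lambda}$ and $g$ has Lipschitz constant at most $C_1k^2e^{-k\Lambda}$. Enlarge $k_0$ so that both bounds are at most $1/2$ for $k\ge k_0$. Let $k$ now be the least even integer $k\ge k_0$ with $C_1e^{-k\Lambda}\le\eb$. Then $e^{-k\Lambda}\ge c\,\eb$ and $k\le C\log n$.

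Take $B\equiv1$ and $\delta=\eQ/4$. The first prior is the point mass at $P_0$. Under the second, each cube independently receives one of two types with equal probability.
\begin{itemize}
\item Type 1 is the distribution of Part 1, with $(\sigma_v,\theta_v)$ a copy of $(\kappa,\theta)$.
\item Type 2 has $U\equiv0$, $b(a|x)=1-\sigma g(a)$ and $q_\I=(1+\delta\sigma)/2$, where $\sigma$ is a fair random sign. The mean outcome is $Q_0$ outside $\I$.
\end{itemize}
In both types $b\ge1/2$, and the jumps have a fixed sign and size at least $1/8$. So all these distributions lie in $\mathcal{P}(\eQ,\eb)$. The prior mean of $b$ is one. The prior mean of $bQ$ is $Q_0$ outside $\I$, and on $\I$ it is
\[
\frac12+\frac\delta4\Big(\frac f6-g\Big)=\frac12 .
\]
Thus a single observation in a cube has the same law as under $P_0$. The two mixtures therefore agree when no two features share a cube, so $\mathrm{TV}\le n^2\sum_vp_v^2$. This bound and the prior variance of $V(d)$ both tend to zero as $H\to\infty$. The prior means of $V(d)$ differ by
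\[
\Delta=\frac\delta{24}\Pr\{d(X)\in\I\}\int_0^1f\ \ge\ c\,\eQ\eb^\omega/\log n .
\]
This completes the proof.

\subsection{Proof of Proposition \ref{prop:hidden}}
Fix an even $k\ge2$. Let $(A,U)$ be independent of $X$, with $A$ uniform. Given $A=a$, let $kU$ be binomial with $k$ trials and log-odds $\gamma(a-1/2)/k$. Model R holds by Bayes' rule. Given $U$, let the potential outcomes be binary, with mean $1/2$ for $a<\tau$ and mean $\{1+(-1)^{kU}\}/2$ for $a\ge\tau$. Then
\[
Q(x,a)=\frac12+\frac12\,\ind(a\ge\tau)\tanh^k\frac{\gamma(a-1/2)}{2k}.
\]
Compare $\tau=1/2$ with $\tau=1/2+\epsilon$. The two regressions differ only on an interval of length $\epsilon$, and there by at most $C_k\epsilon^k$. So the squared Hellinger distance between the two samples is at most $C_kn\epsilon^{2k+1}$. By (\ref{eq:value}), the two values differ by
\[
\frac\epsilon2\int_0^1\tanh^k\frac{\gamma(a-1/2)}{2k}\,da=c_k\epsilon ,\qquad c_k>0 .
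\]
Let $\epsilon$ be a small multiple of $n^{-1/(2k+1)}$, and apply the method of two priors to these two distributions. The minimax risk is at least $c_k'n^{-1/(2k+1)}$. Choosing $k$ with $1/(2k+1)<\alpha$ proves the proposition.

\end{document}
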